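# Feasibility of Simultaneous Input-Output Constraints under a CBF Governor for LTI Systems: A Dynamic Farkas Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the control barrier function (CBF) governor of Yoon, Hussain and Annaswamy, which enforces input and output limits on a multi-input linear plant with a PI controller. Their feasibility theorem tests a prescribed operating set and is stated for minimum-phase constrained outputs of relative degree one. Assuming only that the nominal loop is stable, we give a necessary and sufficient condition for the existence of *any* operating set containing the origin. The condition asks for one frequency-dependent multiplier, built from Bernstein functions, for each Farkas ray of the governor.

Two design results follow for detectable plants of relative degree one when the command bound is large. If there is no zero at the origin, a large relaxation of the input limits yields such an operating set if and only if the plant is minimum phase. A single-input loop has such a set for all limits if and only if an explicit transfer function is a quotient of Bernstein functions. An example shows that, for fixed CBF gains, the earlier test can demand an arbitrarily large relaxation where none is needed.

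## I. Introduction

A control barrier function (CBF) converts a state constraint into an inequality on the control, which is then enforced by a quadratic program [3], [4]. When inputs and outputs are both limited, these inequalities may contradict one another. The safety guarantee then lasts only as long as the program has a solution.

One remedy is to construct a new safe set, through input-constrained barriers [5], backup controllers [6], reachability value functions [7], or reference governors [8]. Another is to certify the given program. The authors of [9] do so from the vertices of a polytope. The authors of [10] give linear programs for feasibility on a prescribed polyhedron, and deduce persistent feasibility when it is the whole admissible set of the barriers. The authors of [11] treat input and output (I-O) limits with integral action, but assume that the limits are feasible. The role of stable zero dynamics in keeping filtered trajectories bounded is explained in [11], [12].

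The closest work is [1], which introduces the I-O CBF Governor. Its main theorem characterizes feasibility on sets of two prescribed forms, $\Omega$ and $S_E$, through the extreme rays of a Farkas cone. Its second theorem restores feasibility by relaxing the input limits. The construction of $S_E$ requires relative degree one and minimum phase, and the companion paper [2] illustrates a failure without the latter. When the test of [1] fails, it remains open whether the governor is at fault or only the chosen set.

In this paper we settle that question for operating sets containing the origin, a class that includes all operating sets with nonempty interior. The contributions are:

1. a necessary and sufficient frequency-domain condition for such a set to exist, assuming only a stable nominal loop;
2. an exact time-domain condition for a convex set of initial states containing the origin, and a finite test for strictly feasible polytopes that decides all but borderline cases;
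3. a converse to the relaxation theorem of [1], for plants without a zero at the origin;
4. a characterization of the loops that never need relaxation.

The last two assume detectability, relative degree one and a large command bound.

The static Farkas reduction is taken from [1], [10], and was used for recursive feasibility of predictive control in [13]. A different dynamic Farkas problem, on implications between difference inequalities, appears in [14]. Multipliers generated by positive measures recall those of Zames and Falb [15]. Our sufficiency proof adapts the classical positive maximum principle for the operators associated with Bernstein functions [16].

Section II poses the problem and Section III recalls the governor. Section IV establishes the exact conditions, and Section V applies them to the choice of limits. Table I lists the main notation.

**Table I. Notation.**

| Symbol | Meaning | Symbol | Meaning |
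|---|---|---|---|
| $w$, $b_0$ | constraint signal, its limits | $P(s)$ | transfer matrix from $\zeta$ to $w$ |
| $\lambda^k$, $I_k$ | extreme ray, its support | $\ell_k$, $\gamma$ | ray functional, $\max_k\ell_k$ |
| $\mathcal D$ | states with a feasible program | $R(X_0)$ | states reachable from $X_0$ |
| $\phi$, $J_k$ | multiplier, rows tied to ray $k$ | $\varrho$, $\mathcal B$ | relaxation gain, its infeasible values |

## II. Problem Setting

Following [1], consider the plant and PI controller

$$\dot x_p=A_px_p+B_pu,\qquad \dot e_I=y-\zeta,\qquad u=-K_Px_p-K_Ie_I. \tag{1}$$

Here $x_p\in\mathbb R^{n_p}$, the tracked output is $y=C_{\rm reg}x_p+D_{\rm reg}u$, the constrained output is $z=C_{\lim}x_p$, and $\zeta$ is the applied command. The signals $u,y,z,\zeta$ take values in $\mathbb R^m$. With the stacked state $x=(x_p;e_I)$,

$$\dot x=\bar Ax+B_y\zeta,\quad 
\bar A=\begin{bmatrix}A_p-B_pK_P&-B_pK_I\\ C_{\rm reg}-D_{\rm reg}K_P&-D_{\rm reg}K_I\end{bmatrix},\quad B_y=\begin{bmatrix}0\\-I\end{bmatrix}. \tag{2}$$

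The constraints are

$$u(t)\in\mathcal U=[u_{\min},u_{\max}],\qquad z(t)\in\mathcal Z=[z_{\min},z_{\max}], \tag{3}$$

where both boxes contain the origin in their interiors. Vector inequalities are componentwise. Commands are piecewise continuous, and their value at a final time is the left limit.

**Problem 1.** Determine when the governor of [1] enforces (3) for all time and for every bounded desired command $y_{\rm cmd}$.

We refer to the following hypotheses, where $H_u:=C_{\lim}B_p$.

- **(A1)** $H_u$ is nonsingular.
- **(A2)** The invariant zeros of $(A_p,B_p,C_{\lim})$ have negative real parts.
- **(A3)** $\bar A$ is Hurwitz.
- **(A4)** $(A_p,C_{\lim})$ is detectable.

The standing assumptions of [1] are (A1)–(A3). **Our only standing assumption is (A3).** It makes $K_I$ nonsingular, since $K_Iv=0$ gives $\bar A(0;v)=0$. Hypothesis (A4) is weaker than (A2).

## III. I-O CBF Governor

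For gains $\alpha_1,\alpha_2,\alpha_u>0$ and a command bound $\alpha_g>0$, let

$$w_z:=\ddot z+(\alpha_1+\alpha_2)\dot z+\alpha_1\alpha_2z,\qquad w_u:=\dot u+\alpha_uu.$$

Along (2), these are linear in $(x,\zeta)$, with $\zeta$-coefficients $H_uK_I$ and $K_I$. Define $A_\zeta$, $B_\zeta$ and $b_0$ by

$$\begin{aligned}
w&:=(w_z;-w_z;w_u;-w_u;\zeta;-\zeta)=A_\zeta\zeta-B_\zeta x,\\
b_0&:=(\alpha_1\alpha_2z_{\max};-\alpha_1\alpha_2z_{\min};\alpha_uu_{\max};-\alpha_uu_{\min};\alpha_g\mathbf 1;\alpha_g\mathbf 1).
\end{aligned}$$

The entries $b_1,\dots,b_{6m}$ of $b_0$ are positive. The governor applies the command

$$y_g(x,y_{\rm cmd})=\arg\min_{\zeta\in F(x)}\|\zeta-y_{\rm cmd}\|^2,\qquad F(x):=\{\zeta:\ w\le b_0\}. \tag{4}$$

The transfer matrix from $\zeta$ to $w$ is

$$P(s):=A_\zeta-B_\zeta(sI-\bar A)^{-1}B_y.$$

### A. Restatement of Problem 1

Since $\dot z$ depends on $x$ alone, we may define

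$$\Omega:=\{x:\ z\in\mathcal Z,\ \dot z+\alpha_1z\in\alpha_1\mathcal Z,\ u\in\mathcal U\}.$$

**Definition 1** ([1])**.** The governor has *simultaneous input and output constraint feasibility* (SIOCF) on a nonempty closed set $S\subseteq\Omega$ if, for every $x(0)\in S$ and every bounded $y_{\rm cmd}$, the loop (2), (4) has a unique solution on $[0,\infty)$ and this solution stays in $S$. We then call $S$ an *operating set*.

On an operating set, (3) holds and $\|y_g\|_\infty\le\alpha_g$. Every solution is then bounded by (A3).

**Problem 2.** For given gains and limits, decide whether some operating set contains the origin or, more generally, a given convex set $X_0\ni0$.

## IV. Solution to Problem 2

### A. Reduction to Reachable Conflicts

Let $\lambda^1,\dots,\lambda^N$ generate the extreme rays of $\{\lambda\ge0:A_\zeta^\top\lambda=0\}$, and let $I_k:=\operatorname{supp}\lambda^k$. Put

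$$\ell_k(x):=-\frac{\lambda^{k\top}B_\zeta x}{\lambda^{k\top}b_0}=\frac{\lambda^{k\top}w}{\lambda^{k\top}b_0},\qquad\gamma(x):=\max_k\ell_k(x).$$

By Farkas' lemma, $w\le\theta b_0$ is solvable in $\zeta$ if and only if $\theta\ge\gamma(x)$. Thus (4) is feasible exactly on $\mathcal D:=\{\gamma\le1\}$. If $\zeta\in F(x)$ and $\ell_k(x)=1$, then all rows in $I_k$ are active. A ray that pairs the upper and lower limits of one signal has $\ell_k\equiv0$, and we call it *trivial*.

For the analysis we use an *extended loop*, in which $b_0$ in (4) is replaced by $\max\{1,\gamma(x)\}\,b_0$. The solution of a strictly convex quadratic program is continuous and piecewise affine in its linear cost and right-hand side [17, Thm. 4]. The extended loop is therefore globally Lipschitz. It agrees with the governed loop on $\mathcal D$.

A solution $(x,\zeta)$ of (2) is an *admissible pair* if $w\le b_0$ throughout. Let $R(X_0)$ be the set of final states of admissible pairs that start in $X_0$.

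**Definition 2.** A *conflict on ray $k$* is a point $(x,\zeta)$ with

$$\zeta\in F(x),\qquad\ell_k(x)=1,\qquad\ell_k(\bar Ax+B_y\zeta)>0.$$

A conflict is a violation of Nagumo's condition [18] for $\mathcal D$. Two facts are immediate.

- **(F1)** An operating set containing $X_0$ contains $\operatorname{cl}R(X_0)$, because an admissible pair is the governed response to $y_{\rm cmd}=\zeta$.
- **(F2)** No operating set contains the state of a conflict, because the constant command $\zeta$ would drive it out of $\mathcal D$ at once.

Lemmas and propositions are proved in the Appendix.

**Lemma 1.**
(a) If an admissible pair is bounded on $(-\infty,0]$, then $x(0)\in\operatorname{cl}R(0)$.
(b) Every operating set with nonempty interior contains the origin.

**Proposition 1.** Let $X_0\subseteq\Omega\cap\mathcal D$ be convex with $0\in X_0$. The following are equivalent.

(a) Some operating set contains $X_0$.

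(b) Every solution of the extended loop from $X_0$ stays in $\mathcal D$.

(c) No admissible pair from $X_0$ ends in a conflict.

(d) For no $\sigma,T>0$ and no $k$ does (2) have a solution on $[-T,0]$ with

$$x(-T)\in X_0,\qquad w(t)\le e^{\sigma t}b_0,\qquad\ell_k(x(0))=1. \tag{5}$$

When they hold, $\operatorname{cl}R(X_0)$ is the smallest operating set containing $X_0$.

Theorem 1 of [1] concerns $X_0=\Omega$ and $X_0=S_E$. Admissible pairs cannot leave these sets, and the inclusion $X_0\subseteq\mathcal D$ alone decides feasibility. Proposition 1 requires no invariance of $X_0$. We next eliminate the trajectories from the condition when $X_0=\{0\}$.

### B. Necessary and Sufficient Conditions for SIOCF

A *Bernstein function* [16] is a function on $(0,\infty)$ of the form

$$f(s)=c+ds+\int_{(0,\infty)}(1-e^{-s\tau})\,\Pi(d\tau), \tag{6}$$

where $c,d\ge0$ and $\Pi$ is a positive measure with $\int\min\{1,\tau\}\,\Pi(d\tau)<\infty$. Examples are $1$, $s$, and $s/(s+q)$ with $q>0$.

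Constant linear relations among the signals can force rows outside $I_k$ to be active together with those in $I_k$. To cover this case, define

$$\mathcal N_k:=\{c\in\mathbb R^{6m}:\ c^\top P\equiv0,\ c^\top b_0=0,\ c_j\le0\ \ \forall j\notin I_k\},$$

and let $J_k$ be the union of $I_k$ and the supports of all $c\in\mathcal N_k$. If the $3m$ transfer rows of $w_z,w_u,\zeta$ are linearly independent over $\mathbb R$, then $J_k=I_k$ for every nontrivial ray.

**Definition 3.** A *multiplier for ray $k$* is a function $\phi:(0,\infty)\to\mathbb R^{6m}$ such that

- **(M1)** each $\phi_j$ is a Bernstein function plus a real constant;
- **(M2)** $\phi_j\le0$ for $j\notin J_k$;
- **(M3)** $\phi(s)^\top P(s)=0$ and $\phi(s)^\top b_0>0$ for all $s>0$.

A Farkas ray annihilates $P(\infty)=A_\zeta$, whereas a multiplier annihilates $P(s)$ for every $s>0$. A trivial ray is its own multiplier. The following theorem is the main result of the paper.

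**Theorem 1.** Under (A3), the I-O CBF Governor satisfies SIOCF on some set containing the origin if and only if every ray $k=1,\dots,N$ has a multiplier. In that case, the compact set $\operatorname{cl}R(0)$ is the smallest such set.

*Proof.* The last statement follows from Proposition 1, (A3) and the command bound. For a given $k$, write $J=J_k$. Adding finitely many elements of $\mathcal N_k$ gives a vector $c^*\in\mathcal N_k$ that is negative on $J\setminus I_k$ and zero outside $J$.

($\Leftarrow$) By Proposition 1, it suffices to show that a multiplier $\phi$ for ray $k$ excludes (5) with $X_0=\{0\}$. Suppose that a solution satisfying (5) exists. Extend it by zero for $t<-T$ and by the constant command $\zeta(0)$ for $t>0$.

*Step 1: the slack.* The signal $\xi(t):=e^{\sigma t}b_0-w(t)$ is nonnegative for $t\le0$. The function

$$\lambda^{k\top}\xi(t)=\lambda^{k\top}b_0\,\big(e^{\sigma t}-\ell_k(x(t))\big)$$

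is Lipschitz on $(-\infty,0]$ and vanishes at $0$. Hence, for some $C$ and all $j\in I_k$,

$$0\le\xi_j(-\tau)\le C\tau\qquad\forall\tau\ge0. \tag{7}$$

Since the solution starts from rest, $c^{*\top}\xi\equiv0$, that is,

$$\sum_{j\in J\setminus I_k}|c_j^*|\,\xi_j=\sum_{j\in I_k}c^*_j\xi_j.$$

After $C$ is increased, (7) therefore holds for all $j\in J$.

*Step 2: an identity.* Write $\phi_j$ as in (6), with data $c_j\in\mathbb R$, $d_j\ge0$ and $\Pi_j$. Define

$$(\mathcal L_jf)(t):=c_jf(t)+d_j\dot f(t)+\int\big(f(t)-f(t-\tau)\big)\,\Pi_j(d\tau).$$

For $h>0$, let $f^h(t):=h^{-1}\int_0^\infty e^{-\tau/h}f(t-\tau)\,d\tau$.

The signal $w^h$ is bounded, Lipschitz, zero before $-T$, and continuously differentiable near $0$. Thus $\sum_j\mathcal L_jw_j^h$ is bounded, zero before $-T$, and continuous at $0$. By Fubini's theorem and (M3), its two-sided Laplace transform is

$$\frac{\phi(s)^\top P(s)\hat\zeta(s)}{1+hs}=0,\qquad s>0.$$

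The function therefore vanishes almost everywhere, and hence at $0$. Since $\mathcal L_je^{\sigma t}=\phi_j(\sigma)e^{\sigma t}$, we obtain

$$\sum_j(\mathcal L_j\xi^h_j)(0)=\frac{\phi(\sigma)^\top b_0}{1+h\sigma}. \tag{8}$$

*Step 3: signs.* Let $f:=\xi_j^h$, which is nonnegative for $t\le0$.

If $j\notin J$, letting $s\to\infty$ in (M2) gives $d_j=0$ and $c_j+\Pi_j((0,\infty))\le0$. Therefore $(\mathcal L_jf)(0)\le0$.

If $j\in J$, then (7) and $h\dot f=\xi_j-f$ give $f(0)\le Ch$, $\dot f(0)\le0$, and

$$f(0)-f(-\tau)\le\min\Big\{Ch,\frac{C\tau^2}{2h}\Big\}\le C\min\{h,\tau\}.$$

Consequently

$$(\mathcal L_jf)(0)\le|c_j|Ch+C\int\min\{h,\tau\}\,\Pi_j(d\tau),$$

and this bound tends to zero with $h$ by dominated convergence.

As $h\to0$, the left side of (8) has a nonpositive upper limit, while the right side tends to $\phi(\sigma)^\top b_0>0$. This is a contradiction.

($\Rightarrow$) Suppose that ray $k$ has no multiplier. We construct a conflict whose state lies in $\operatorname{cl}R(0)$.

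*Step 1: a convex family.* Let

$$\kappa_\tau(s):=\frac{1-e^{-s\tau}}{1-e^{-\tau}}\quad(0<\tau<\infty),\qquad\kappa_0(s):=s,\qquad\kappa_\infty(s):=1.$$

Fix $i\in I_k$, and let $e_j$ denote the standard basis vectors. For $\tau\in[0,\infty]$, with $e^{-s\infty}:=0$, define

$$\phi^{j,\tau}(s):=\begin{cases}\kappa_\tau(s)\,e_j/b_j,&j\in J,\\ e_i/b_i-e^{-s\tau}e_j/b_j,&j\notin J.\end{cases}$$

Let $\mathcal K$ consist of the averages of $\phi^{j,\tau}$ with respect to probability measures on $\{1,\dots,6m\}\times[0,\infty]$. This parameter space is compact, and $\phi^{j,\tau}(s)$ is continuous on it for each $s>0$. By weak compactness of the probability measures, $\mathcal K$ is convex and compact for pointwise convergence. Let

$$\mathcal M:=\{c\in\mathbb R^{6m}:\ \operatorname{supp}c\subseteq J,\ c^\top b_0=0\}.$$

Every $\phi\in\mathcal K+\mathcal M$ satisfies (M1) and (M2).

We claim that no such $\phi$ satisfies $\phi^\top P\equiv0$. Suppose that one does. Since it is not a multiplier, $\phi(s)^\top b_0\le0$ for some $s>0$. Now $\phi^{j,\tau}(s)^\top b_0$ is positive except when $j\notin J$ and $\tau=0$, where it is zero. The measure must therefore be concentrated on these exceptional points.

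It follows that $\phi$ is a constant vector with $\phi^\top b_0=0$. Its entries outside $J$ are nonpositive and not all zero. Then $\phi+\theta c^*\in\mathcal N_k$ for large $\theta$, which contradicts the definition of $J$. This proves the claim.

*Step 2: separation.* Give the functions $(0,\infty)\to\mathbb R^{1\times m}$ the topology of pointwise convergence. The set $\{\phi^\top P:\phi\in\mathcal K+\mathcal M\}$ is a compact convex set plus a finite-dimensional subspace. It is therefore closed and convex, and by Step 1 it omits zero.

Continuous linear functionals in this topology are finite combinations of evaluations. The Hahn–Banach theorem thus gives $s_1,\dots,s_q>0$, $v_1,\dots,v_q\in\mathbb R^m$ and $\delta>0$ with

$$\sum_l\phi(s_l)^\top P(s_l)v_l\ge\delta\qquad\forall\phi\in\mathcal K+\mathcal M. \tag{9}$$

*Step 3: the conflict.* The functions

$$\zeta(t):=\sum_lv_le^{s_lt},\qquad x(t):=\sum_l(s_lI-\bar A)^{-1}B_yv_le^{s_lt}$$

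solve (2), are bounded for $t\le0$, and have $w(t)=\sum_lP(s_l)v_le^{s_lt}$.

Since $\mathcal M$ is a subspace, (9) forces $c^\top w(0)=0$ for all $c\in\mathcal M$. Hence $w_j(0)=\theta b_j$ on $J$ for a common $\theta$. Taking $\phi=\phi^{i,\infty}$ shows that $\theta>0$, and we rescale the $v_l$ so that $\theta=1$. The remaining functions $\phi^{j,\tau}$ now give

$$\begin{aligned}
&w_j(-\tau)<b_j\ \ (\tau>0),\qquad\dot w_j(0)>0,&&j\in J,\\
&w_j(-\tau)<b_j\ \ (\tau\ge0),&&j\notin J.
\end{aligned}$$

The pair is therefore admissible on $(-\infty,0]$. As $I_k\subseteq J$, it ends in a conflict on ray $k$. By Lemma 1(a), (F1) and (F2), no operating set contains the origin. ∎

*Remark 1.* If $(A_p,B_p)$ is controllable, so is $(\bar A,B_y)$. Small commands from rest are admissible, so $R(0)$ is then a neighborhood of the origin. By Lemma 1(b), Theorem 1 then also characterizes the existence of an operating set with nonempty interior.

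### C. Evaluation by Linear Programs

Let $X_0\subseteq\Omega$ be a polytope with $0\in X_0$ and $\gamma_0:=\max_{X_0}\gamma<1$.

The *$\sigma$-loop* is obtained by replacing $\bar A$ with $\bar A-\sigma I$ in (2), leaving $A_\zeta$, $B_\zeta$ and $b_0$ unchanged. After multiplication by $e^{\sigma t}$, it is the original loop with limits $e^{\sigma t}b_0$. Call it *feasible* if all its extended solutions from $X_0$ stay in $\mathcal D$.

Choose $K\ge1$ and $a,\beta>0$ with

$$\|e^{\bar At}\|\le Ke^{-2at}\quad(t\ge0),\qquad|B_\zeta x|\le\beta\|x\|\,b_0\quad\forall x. \tag{10}$$

Let $L_g$ be a Lipschitz constant of $y_g$ in $x$, and set

$$\begin{gathered}
g:=\sqrt m\,\alpha_g,\qquad a_1:=\|\bar A\|+a,\qquad r:=K\big(\max_{X_0}\|x\|+g/a\big),\\
\bar v:=a_1r+g,\qquad M:=\beta\bar v(a_1+L_g),\qquad\mu:=a/(1+\beta Kr).
\end{gathered}$$

Given $\varepsilon\in(0,a]$, let $\Delta:=\min\{1-\gamma_0,\,1/2,\,\varepsilon^2/(8M)\}$. Choose a step $h$ and an integer $n_h$ with

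$$6\beta\bar vh+2e^{-\mu n_hh}\le\Delta/3.$$

For fixed data, $n_h=O(\varepsilon^{-2}\log(1/\varepsilon))$ suffices as $\varepsilon\to0$.

For each $k$ and each $0\le j\le n_h$, consider the following linear program. Maximize $\ell_k(x(jh))$ in the $\sigma$-loop, over $x(0)\in X_0$ and commands $\zeta$ constant on each step, subject to $w(ih)\le b_0$ for $0\le i<j$. Let $\hat L(\sigma)$ be the largest of these $N(n_h+1)$ values.

**Proposition 2.**

(a) If $\hat L(0)<1-\Delta/2$, some operating set contains $X_0$.

(b) If $\hat L(\varepsilon)\ge1-\Delta/2$, none does.

(c) If neither inequality holds, the $\varepsilon$-loop is feasible and the $(-\varepsilon)$-loop is not.

The test is thus inconclusive only when a drift of the limits at rate $\pm\varepsilon$ changes the answer. No invariant set has to be computed.

## V. Design of the Limits

A sufficiently small $\alpha_g$ always gives feasibility from rest, because the I-O rows then never become active. It does so by suppressing the command. We consider the opposite regime, and assume (A1), (A3) and (A4) throughout this section.

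**Lemma 2.** There is a constant $c_g$, independent of the limits, such that every solution from rest with $\|(w_z;w_u)\|_\infty\le\bar b$ throughout satisfies $\|\zeta\|_\infty\le c_g\bar b$.

Call $\alpha_g$ *large* if $\alpha_g>c_g\max_{j\le4m}b_j$. The admissible pairs from rest are then independent of $\alpha_g$ and never activate a command row. By Proposition 1, feasibility from rest is the same for all large $\alpha_g$.

Only the *I-O rays*, those supported on the first $4m$ rows, can then occur in (5). Since the proof of Theorem 1 treats each ray separately, only these rays need multipliers.

**Problem 3.** Fix $\alpha_1,\alpha_2,\alpha_u$, replace $\mathcal U$ by $\varrho\,\mathcal U$, and take $\alpha_g$ large. Describe the set $\mathcal B$ of those $\varrho>0$ for which no operating set contains the origin.

### A. When Relaxation Succeeds

**Theorem 2.** Under (A1), (A3) and (A4), the following hold.

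(a) $\mathcal B$ is open and is a union of at most $N$ intervals. If $m=1$ and both boxes are symmetric, it is a single, possibly empty, interval.

(b) Suppose that $0$ is not an invariant zero. If (A2) holds, $\mathcal B$ contains no sufficiently large $\varrho$. Otherwise it contains every sufficiently large $\varrho$.

(c) Suppose that $A_p$ is nonsingular. If $A_p$ is Hurwitz, $\mathcal B$ contains no sufficiently small $\varrho$. Otherwise it contains every sufficiently small $\varrho$.

The first half of (b) also follows from [1, Thm. 2].

*Proof of (a).* An admissible pair from rest that ends in a conflict on ray $k$ is characterized by $w\le b_0$ and the terminal conditions

$$\lambda^{k\top}(B_\zeta x+b_0)=0,\qquad\lambda^{k\top}B_\zeta\dot x<0.$$

Two such pairs can be given equal durations by prefixing zeros, and the conditions are preserved under convex combinations of $(x,\zeta,b_0)$. On a bounded range of $\varrho$, one large $\alpha_g$ serves throughout and $b_0$ is affine in $\varrho$. Each ray therefore contributes an interval to $\mathcal B$, and Proposition 1(c) shows that these intervals cover $\mathcal B$.

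If an extended solution from rest reaches $\gamma>1$, continuous dependence shows that the same happens for nearby $b_0$. Hence $\mathcal B$ is open by Proposition 1(b).

For $m=1$ there are two nontrivial I-O rays. With symmetric boxes, the map $(x,\zeta)\mapsto-(x,\zeta)$ exchanges their conflicts, so their intervals coincide.

*Proof of (b) and (c).* Let $v:=w_z$ in (b) and $v:=w_u$ in (c). Then $v=C_\circ x+D_\circ\zeta$ with $D_\circ$ nonsingular, and

$$\dot x=A_\circ x+B_\circ v,\qquad B_\circ:=B_yD_\circ^{-1},\qquad A_\circ:=\bar A-B_\circ C_\circ.$$

In (b), the normal form for relative degree one shows that the eigenvalues of $A_\circ$ are $-\alpha_1$, $-\alpha_2$ and the invariant zeros. In (c), the coordinates $(x_p,u)$ show that they are $-\alpha_u$ and the eigenvalues of $A_p$. Thus $A_\circ$ is nonsingular.

Feasibility from rest is unchanged when all limits are scaled together, so in (c) we divide them by $\varrho$. In both cases $v$ is then confined to a fixed box $\mathcal V$, while all other limits tend to infinity.

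*Case (i): $A_\circ$ is Hurwitz.* Admissible pairs from rest are uniformly bounded, so eventually only the rows of $v$ can be active. Rays supported on these rows are trivial, because $D_\circ$ is nonsingular. No conflict is reachable.

*Case (ii): $p^*A_\circ=s_\circ p^*$ with $p\ne0$ and $\operatorname{Re}s_\circ\ge0$.* Take $p$ real if $s_\circ$ is real. By (A3), $p^*B_\circ\ne0$.

Suppose that $S=\operatorname{cl}R(0)$ is an operating set along a sequence in which the other limits tend to infinity. All constants below are uniform along this sequence. Let $x_0$ maximize $|p^*x|$ on the compact set $S$. Choose $\omega$ with $|\omega|=1$ and $\omega p^*x_0=|p^*x_0|$, taking $\omega=\pm1$ in the real case. Put

$$q(t):=\operatorname{Re}\big(\omega e^{-s_\circ t}p^*B_\circ\big)^\top.$$

This function is not identically zero for any allowed $\omega$. By compactness, $\int_0^1\|q\|^2dt\ge c>0$. Fix $\epsilon>0$ such that $\epsilon q(t)\in\mathcal V$ for all $t\in[0,1]$ and all $\omega$.

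Starting at $x_0$, apply $y_{\rm cmd}=D_\circ^{-1}(\epsilon q-C_\circ x)$ on $[0,1]$. In the extended loop this is a Lipschitz feedback, so it generates a continuous command. The response to that command stays in $S$. Since $v\in\mathcal V$, we have $x(t)=e^{A_\circ t}x_0+O(1)$.

Write each remaining row as $w_j=f_j^\top x+g_j^\top v$. If $v(t)\ne\epsilon q(t)$, the desired command violates one of these rows, whereas the applied command satisfies it. For that row,

$$|\chi_j(t)|\le C/b_j,\qquad\text{where }\ \chi_j(t):=f_j^\top e^{A_\circ t}x_0/b_j-1. \tag{11}$$

The functions $\chi_j$ belong to a fixed finite-dimensional space of analytic functions. Their supremum norms on $[0,1]$ are bounded away from zero. Indeed, $A_\circ$ is nonsingular, so the constant $1$ is not a linear combination of the entries of $e^{A_\circ t}$.

In such a space, the measure of $\{t\in[0,1]:|\chi(t)|\le\theta\|\chi\|_\infty\}$ tends to zero with $\theta$, uniformly in $\chi\ne0$. Otherwise, compactness of the unit sphere would produce a nonzero analytic function vanishing on a set of positive measure. Hence (11) shows that the measure of $\{t:v(t)\ne\epsilon q(t)\}$ tends to zero. Therefore

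$$|p^*x(1)|\ge\operatorname{Re}\big(\omega e^{-s_\circ}p^*x(1)\big)=|p^*x_0|+\int_0^1q^\top v\,dt\ge|p^*x_0|+\epsilon c-o(1).$$

This contradicts the choice of $x_0$. ∎

*Remark 2.* Let $m=1$, let the boxes be symmetric, and let the plant have no pole or zero at the origin. If it is neither stable nor minimum phase, then (a)–(c) give $\mathcal B=(0,\infty)$ for every choice of the CBF gains.

*Remark 3.* Relaxation can destroy feasibility. The plant of [2, Example 6] has the transfer function $(s-1)/((s+1)(s+2))$ from $u$ to $z$. Take $\mathcal Z=\mathcal U=[-1,1]$, $\alpha_1=1$ and $\alpha_2=\alpha_u=\alpha$, so that $(s+2)w_z=(s-1)w_u$. The function $\phi=(s+2;0;0;s-1;0;0)$ annihilates $P$, and

$$\phi(s)^\top b_0=\alpha\big((1+\varrho)s+2-\varrho\big).$$

For $\varrho\le2$, this function and its mirror image are multipliers for the two nontrivial I-O rays.

For $\varrho>2$, put $\sigma=(\varrho-2)/(\varrho+1)$. The exponential solution with $w_z=\alpha e^{\sigma t}$ and $w_u=-\alpha\varrho e^{\sigma t}$ is admissible on $(-\infty,0]$ for sufficiently large $\alpha_g$, and it ends in a conflict. By Lemma 1(a), (F1) and (F2), $\mathcal B=(2,\infty)$.

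### B. When No Relaxation Is Needed

For $m=1$, let $G(s):=C_{\lim}(sI-A_p)^{-1}B_p$ and

$$G_\alpha(s):=\frac{(s+\alpha_1)(s+\alpha_2)}{s+\alpha_u}\,\frac{G(s)}{H_u}.$$

**Theorem 3.** Under (A1), (A3) and (A4), with $\alpha_1,\alpha_2,\alpha_u$ fixed, the following are equivalent.

(a) For all boxes $\mathcal Z,\mathcal U$ and large $\alpha_g$, some operating set contains the origin.

(b) For every I-O ray $k$, there is a nonzero vector $\phi$ of Bernstein functions, supported in $I_k$, with $\phi^\top P\equiv0$.

For $m=1$, these hold if and only if $G_\alpha$ is a quotient of two nonzero Bernstein functions.

*Proof.* A nonzero Bernstein function is positive on $(0,\infty)$. A vector as in (b) is therefore a multiplier for every $b_0$, which gives (a).

Suppose that (b) fails for ray $k$. Apply the separation step in the proof of Theorem 1 to the compact convex set of averages of $\kappa_\tau e_j$, with $j\in I_k$ and $\tau\in[0,\infty]$. It gives a finite sum of exponential solutions, bounded for $t\le0$, such that

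$$w_j(0)>0,\qquad\dot w_j(0)>0,\qquad w_j(-\tau)<w_j(0)\qquad(j\in I_k,\ \tau>0).$$

The first $4m$ limits can be assigned arbitrary positive values through $\mathcal Z$ and $\mathcal U$. Set $b_j=w_j(0)$ on $I_k$, and take every other limit above $\sup_{t\le0}|w_j(t)|$, with $\alpha_g$ large. The solution is then admissible on $(-\infty,0]$ and ends in a conflict. By Lemma 1(a), (F1) and (F2), statement (a) fails.

For $m=1$, the nontrivial I-O rays pair $\operatorname{sgn}(H_u)w_z$ with $-w_u$, or pair their negatives. We have $w_z=H_uG_\alpha w_u$, and the transfer function from $\zeta$ to $w_u$ is nonzero. For either ray, (b) therefore reads $|H_u|G_\alpha\phi_1=\phi_2$. ∎

*Remark 4.* Theorem 3 applies whenever $G(s)=\sum_ir_i/(s+p_i)$ with $r_i>0$ and $p_i\ge0$, and $\alpha_u$ lies in the closed interval between $\alpha_1$ and $\alpha_2$. Indeed, $G$ is then a nonzero Stieltjes function, and the reciprocal of such a function is Bernstein [16, Thm. 7.3]. The function

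$$\frac{(s+\alpha_1)(s+\alpha_2)}{s+\alpha_u}=\frac{\alpha_1\alpha_2}{\alpha_u}+s+\frac{(\alpha_u-\alpha_1)(\alpha_2-\alpha_u)}{\alpha_u}\,\frac{s}{s+\alpha_u}$$

is Bernstein as well.

This class separates our condition from that of [1] even under (A1)–(A3). In [1], $S_E(\varrho)$ is the part of $\Omega$, formed with $\varrho\,\mathcal U$, on which an internal coordinate $\eta$ lies in $E$. The set $E\ni0$ is compact, convex, and invariant for the $\eta$-dynamics under all $|\dot z|\le\alpha_1(z_{\max}-z_{\min})$.

**Proposition 3.** For $\delta>0$, consider

$$\dot x_1=-x_1+x_2+u,\qquad\dot x_2=\delta(x_1-x_2),\qquad y=z=x_1,$$

with $\mathcal Z=\mathcal U=[-1,1]$, any PI gains satisfying (A3), and $\alpha_1\ge2$.

(a) For $\alpha_2=\alpha_u$, large $\alpha_g$ and $\varrho=1$, some operating set contains a neighborhood of the origin and every equilibrium with $z\in\mathcal Z$.

(b) For all $\alpha_2,\alpha_u,\alpha_g$ and $E$, SIOCF on $S_E(\varrho)$ requires $\varrho\ge1/\delta-1$.

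## VI. Conclusions

For a stable nominal loop, the I-O CBF Governor has an operating set containing the origin exactly when each Farkas ray has a dynamic multiplier. The criterion needs no prescribed set, no relative degree assumption and no minimum-phase assumption. For detectable plants of relative degree one with a large command bound, we also identified the loops that never need relaxation. In the absence of a zero at the origin, we identified those for which a large relaxation succeeds.

The multipliers range over an infinite-dimensional family, and the finite test leaves borderline cases undecided. As in [1], the number of rays can grow exponentially with $m$, and convergence of $y$ to $y_{\rm cmd}$ is not asserted.

## References

[1] J. Yoon, H. Hussain, and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I," arXiv:2610.02151, 2026.

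[2] J. Yoon, A. B. Cao, H. Hussain, and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part II," arXiv:2610.04742, 2026.

[3] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: Theory and applications," *Proc. ECC*, 2019.

[4] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] D. R. Agrawal and D. Panagou, "Safe control synthesis via input constrained control barrier functions," *Proc. CDC*, 2021.

[6] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," *Proc. CDC*, 2021.

[7] J. J. Choi, D. Lee, K. Sreenath, C. J. Tomlin, and S. L. Herbert, "Robust control barrier-value functions for safety-critical control," *Proc. CDC*, 2021.

[8] E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and command governors for systems with constraints: A survey on theory and applications," *Automatica*, vol. 75, 2017.

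[9] S. S. Mousavi, X. Tan, and A. D. Ames, "From vertices to convex hulls: Certifying set-wise compatibility for CBF constraints," *IEEE Control Syst. Lett.*, vol. 9, 2025.

[10] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[11] M. Menner and E. Lavretsky, "Control of linear dynamical systems with operational constraints," arXiv:2611.10214, 2026.

[12] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," preprint, 2025.

[13] J. Löfberg, "Oops! I cannot do it again: Testing for recursive feasibility in MPC," *Automatica*, vol. 48, 2012.

[14] A. A. ten Dam, *Unilaterally Constrained Dynamical Systems*, Ph.D. thesis, University of Groningen, 1997.

[15] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

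[16] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

[17] A. Bemporad, M. Morari, V. Dua, and E. N. Pistikopoulos, "The explicit linear quadratic regulator for constrained systems," *Automatica*, vol. 38, 2002.

[18] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*, 2nd ed., Birkhäuser, 2015.

## Appendix

### A. Proof of Lemma 1

Take $K,a,\beta$ as in (10). Only the weaker bound $\|e^{\bar At}\|\le Ke^{-at}$ is used.

(a) Let $(x,\zeta)$ be admissible on $[0,T]$ with $\|x\|\le r$, where $r>0$. Put $\mu=a/(1+\beta Kr)$. The response from rest to the command $(1-e^{-\mu t})\zeta$ is

$$\tilde x=(1-e^{-\mu t})x-\xi,\qquad\dot\xi=\bar A\xi+\mu e^{-\mu t}x,\qquad\xi(0)=0.$$

Hence

$$\|\xi(t)\|\le\frac{K\mu r}{a-\mu}\,e^{-\mu t}=\frac{e^{-\mu t}}{\beta}. \tag{12}$$

The constraint signal of the new pair is $(1-e^{-\mu t})w+B_\zeta\xi\le b_0$, so $\tilde x(T)\in R(0)$. Apply this to the last $T$ time units of the given pair and let $T\to\infty$.

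(b) Take an interior point $x_0$ of the operating set $S$, and $\theta\in(0,1)$ with $x_0/\theta\in S$. Let $(x,\zeta)$ be a governed solution from $x_0/\theta$, and let $r$ bound $\|x\|$. The response from $x_0$ to the command $\theta e^{-\epsilon t}\zeta$ is $\theta e^{-\epsilon t}x+\xi$, where

$$\dot\xi=\bar A\xi+\epsilon\theta e^{-\epsilon t}x,\qquad\xi(0)=0.$$

Its constraint signal is at most $(\theta+\epsilon\beta Kr/a)b_0$. For small $\epsilon>0$ it is admissible, and so it stays in $S$. It converges to zero by (A3), and $S$ is closed. ∎

### B. Proof of Proposition 1

(a)$\Rightarrow$(c). This follows from (F1) and (F2).

(c)$\Rightarrow$(d). A solution satisfying (5) is admissible. It has $\ell_k(x(t))\le e^{\sigma t}$, with equality at $0$. The left derivative of $\ell_k(x(t))$ at $0$ is therefore at least $\sigma$, so the solution ends in a conflict.

(d)$\Rightarrow$(b). Suppose that an extended solution from $X_0$ has $\gamma(x(T_1))>1$. Put $\Gamma(t):=\max\{1,\gamma(x(t))\}$, so that $w\le\Gamma b_0$ and $\Gamma(0)=1$.

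Choose $\sigma>0$ with $e^{-\sigma T_1}\Gamma(T_1)>1$, and let $T$ maximize $e^{-\sigma t}\Gamma(t)$ on $[0,T_1]$. Then $T>0$, $\Gamma(T)=\gamma(x(T))>1$, and

$$w(t)/\Gamma(T)\le e^{\sigma(t-T)}b_0\qquad(0\le t\le T).$$

Since $X_0$ is convex and contains zero, $x(0)/\Gamma(T)\in X_0$. Dividing the solution by $\Gamma(T)$ and shifting time gives (5).

(b)$\Rightarrow$(a). By concatenation of commands, every extended solution from $R(X_0)$ continues one from $X_0$. It thus stays in $\mathcal D$, is admissible, and stays in $R(X_0)$. By continuous dependence, the set $\operatorname{cl}R(X_0)\subseteq\mathcal D$ is invariant as well.

The comparison lemma, applied to $\dot z+\alpha_1z$, then to $z$, and to $u$, shows that admissible pairs preserve $\Omega$. Hence $\operatorname{cl}R(X_0)$ is an operating set. It is the smallest one containing $X_0$ by (F1). ∎

### C. Proof of Proposition 2

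For $|\sigma|\le a$, the matrix $A_\sigma:=\bar A-\sigma I$ satisfies $\|e^{A_\sigma t}\|\le Ke^{-at}$. Solutions from $X_0$ with $\|\zeta\|_\infty\le\alpha_g$ therefore have $\|x\|\le r$ and $\|\dot x\|\le\bar v$. Also, $|\ell_k(x)|\le\beta\|x\|$.

Let $L(\sigma)\in[0,1]$ be the supremum of $\gamma$ along admissible pairs of the $\sigma$-loop from $X_0$. If $L(\sigma)<1$, that loop is feasible, since an extended solution is admissible up to the first time that $\gamma=1$.

*Step 1.* We show that, for $\sigma\in\{-\varepsilon,0\}$, feasibility of the $\sigma$-loop implies $L(\sigma+\varepsilon)\le1-\Delta$.

Let $(x,\zeta)$ be admissible for the $(\sigma+\varepsilon)$-loop from $X_0$, and fix $t$. The pair $\tau\mapsto e^{\varepsilon(\tau-t)}(x,\zeta)(\tau)$ on $[0,t]$ is admissible for the $\sigma$-loop from $X_0$. Continue it with the constant desired command $\zeta(t)$.

Along the continuation, $\ell_k\le1$ and the derivative of $\ell_k$ is $M$-Lipschitz in time. Its initial slope $\nu=\ell_k(A_\sigma x(t)+B_y\zeta(t))$ therefore satisfies

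$$\ell_k(x(t))+\nu\tau-M\tau^2/2\le1\qquad\forall\tau\ge0.$$

Hence $\nu\le\sqrt{2M(1-\ell_k(x(t)))}$. Along the original pair this gives

$$\dot\ell_k\le\sqrt{2M(1-\ell_k)}-\varepsilon\ell_k.$$

The right side is negative whenever $\ell_k>1-\Delta$. Initially $\ell_k\le\gamma_0\le1-\Delta$, which proves the claim.

*Step 2.* We show that $|\hat L(\sigma)-L(\sigma)|\le\Delta/3$. Put $d:=\beta\bar vh$.

A feasible point of one of the linear programs gives a solution with $w\le(1+d)b_0$ throughout. Dividing by $1+d$ makes it admissible, so $\hat L\le L+d$.

Conversely, take an admissible pair from $X_0$. If its duration exceeds $n_hh$, apply the construction leading to (12) to its last $n_hh$ time units. This lowers the final value of $\ell_k$ by at most $2e^{-\mu n_hh}$. Let $\ell\le1$ be the resulting value.

Stop at the last sampling time, and replace $\zeta$ by its average $\bar\zeta$ on each step. The function $q(t):=\int_0^tB_y(\bar\zeta-\zeta)\,d\tau$ vanishes at the sampling times and satisfies $\|q\|\le2gh$. The state error $\xi$ obeys

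$$\tfrac{d}{dt}(\xi-q)=A_\sigma(\xi-q)+A_\sigma q,$$

so $\|\xi(ih)\|\le2ghKa_1/a\le2\bar vh$.

Averaging the original constraints over each step now gives $w(ih)\le(1+3d)b_0$ for the new solution. Its objective is at least $\ell-3d$. After division by $1+3d$, it is feasible for the linear program, with value at least $\ell-6d$. This proves the estimate.

*Step 3.* By Step 2, $\hat L(\sigma)<1-\Delta/2$ implies that the $\sigma$-loop is feasible. By Steps 1 and 2, for $\sigma\in\{-\varepsilon,0\}$, the inequality $\hat L(\sigma+\varepsilon)\ge1-\Delta/2$ implies that the $\sigma$-loop is not feasible. These two implications and Proposition 1 give (a)–(c). ∎

### D. Proof of Lemma 2

The signals $z$ and $u$ are outputs of stable filters driven from rest by $w_z$ and $w_u$. Hence $z$, $u$ and $\dot u=w_u-\alpha_uu$ are bounded by a constant times $\bar b$.

By (A4), choose $L_p$ such that $A_p-L_pC_{\lim}$ is Hurwitz. The equation

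$$\dot x_p=(A_p-L_pC_{\lim})x_p+L_pz+B_pu$$

gives bounds of the same form for $x_p$, $\dot x_p$ and $y$. Finally, $\zeta=y+K_I^{-1}(\dot u+K_P\dot x_p)$. ∎

### E. Proof of Proposition 3

(a) The plant is controllable and observable, with

$$G(s)=\frac{s+\delta}{s(s+1+\delta)}=\frac1{1+\delta}\Big(\frac\delta s+\frac1{s+1+\delta}\Big).$$

By Theorem 3 and Remark 4, $\operatorname{cl}R(0)$ is an operating set. It is a neighborhood of the origin by Remark 1.

The equilibria have $x_1=x_2=\zeta$ and $u=0$. Since $R(0)$ is the same for all large $\alpha_g$, we may assume $\alpha_g\ge1$. Equilibria with $z\in\mathcal Z$ are then constant admissible pairs, and Lemma 1(a) places them in $\operatorname{cl}R(0)$.

(b) The internal coordinate of [1] is, up to scaling, $\eta=x_2-x_1$. It satisfies $\dot\eta=-\delta\eta-\dot z$, and $E$ must be invariant under all $|\dot z|\le2\alpha_1$. Since $E$ is closed and contains zero, it contains $[-2\alpha_1/\delta,\,2\alpha_1/\delta]$.

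Suppose that $\varrho<1/\delta-1$. Consider the state with $x_1=0$, $x_2=\alpha_1+\varrho$ and $u=-\varrho$. It has $\dot z=\alpha_1$ and

$$0<\eta\le\alpha_1(1+\varrho)<\alpha_1/\delta,$$

so it lies in $S_E(\varrho)$. At this state, the lower input row requires $\dot u\ge0$ and the upper output row requires $\ddot z\le-\alpha_1^2$. But $\dot u\ge0$ gives

$$\ddot z=-\alpha_1-\delta\eta+\dot u>-2\alpha_1\ge-\alpha_1^2.$$

Hence $F(x)$ is empty at a point of $S_E(\varrho)$. ∎
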